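# A Short Proof of the Inner Bounds for Distribution-Preserving Integrated Sensing and Communication over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Oechtering, Boche, Skoglund and Luo gave an inner bound for integrated sensing and communication when the reconstructed state sequence must have exactly the distribution of the true one. We give a short, self-contained proof for finite alphabets. One inequality for exponential random variables controls both the decoding error and the distribution of the reconstruction. As in the original proof, the encoder and the estimator may randomize, and the bound is attained up to an arbitrarily small loss in message rate and distortion. An example shows that neither loss can be removed in general. No extra common randomness is needed on the boundary, and the distortion measure need not be a metric. The same code attains their inner bound for secure reconstruction in the same sense.

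## I. Introduction

In integrated sensing and communication (ISAC), one signal both carries a message and probes the state of the channel. If the state estimate is passed to a system designed for the true state statistics, low distortion may not be enough. The estimate should also have the right distribution.

The tradeoff between message rate and sensing distortion was studied in [3], and source coding with a prescribed output distribution in [4], [5]. In [1], Chen et al. combined the two requirements. They proved an inner bound and extended it to the henchman model of [13]. Our comparisons are with [1]; we have not consulted the journal version [2].

The proof in [1] gives each message a subcodebook and selects from it with a likelihood encoder [6]. It analyzes an idealized system by typicality and invokes the soft-covering lemma twice, once to reach the real system and once for the reconstruction. A Wasserstein estimate and Fourier–Motzkin elimination complete the argument. The random binning proof of a related coordination result [7] also compares two systems.

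This paper analyzes the real system directly, with no subcodebooks and hence no auxiliary rate to eliminate. We use the Gel'fand–Pinsker code of Li and Anantharam [9, Theorem 2], which builds on [8] and selects a codeword by an exponential race. The decoding estimate is also theirs. The remaining difficulty is that the codewords selected for different states are dependent. Our observation is that *two races on the same clocks have two given distinct winners with at most twice the probability that independent races would*. One variance computation then gives the distribution of the reconstruction. The observation and the decoding estimate come from the same double integral.

The probability of equal winners is computed in [10]. Bounding a variance after truncation is the usual method behind soft covering [11], [12]; here it is applied once, to the actual encoder. The final correction by a coupling follows [4], [5], and the secrecy argument adapts the list counting and Chernoff bound of [13].

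## II. Model and Results

All alphabets are finite and logarithms are binary. Bold letters denote sequences of length $n$, and $[1:2^{nR}]$ has $2^{\lceil nR\rceil}$ elements. We write $x^+=\max\{x,0\}$ and $\|P-Q\|=\sum_a(P(a)-Q(a))^+$. The distortion $d:\mathcal S\times\mathcal S\to[0,d_{\max}]$ is arbitrary, and is averaged over coordinates on sequences.

The state $\mathbf S$ and the side information $\mathbf S_e$ are i.i.d. with law $P_{S_eS}$. The memoryless channel $P_{YZ|XS}$ delivers $\mathbf Y$ to the receiver and $\mathbf Z$ to the sender.

**Definition 1.** An $(n,R,R_c)$ code has a message $M\in[1:2^{nR}]$ and common randomness $\Gamma\in[1:2^{nR_c}]$. These are uniform, independent of each other and independent of $(\mathbf S_e,\mathbf S)$. The code specifies

- a stochastic encoder $(M,\Gamma,\mathbf S_e)\mapsto\mathbf X$,
- a decoder $(\Gamma,\mathbf Y)\mapsto\hat M$,
- a stochastic estimator $(\Gamma,\mathbf X,\mathbf S_e,\mathbf Z)\mapsto\hat{\mathbf S}$.

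**Definition 2.** The pair $(R,R_c)$ is $(D,0)$-achievable if for all large $n$ there are $(n,R,R_c)$ codes with
$$\Pr\{\hat M\ne M\}\to0,\qquad \mathbb E\,d(\mathbf S,\hat{\mathbf S})\le D,\qquad P_{\hat{\mathbf S}}=P_S^n .$$

Let $\mathcal P$ be the set of distributions
$$P_{S_eS}\,P_{U|S_e}\,P_{X|US_e}\,P_{YZ|XS}\,P_{\hat S|XS_eZ}\qquad\text{with }P_{\hat S}=P_S .$$

**Theorem 1 (Inner bound [1, Theorem 1]).** *Let $P\in\mathcal P$ and $R,R_c\ge0$ satisfy*
$$R\le I(U;Y)-I(U;S_e),\qquad R_c\ge I(U;\hat S)-I(U;Y),\qquad D\ge\mathbb E\,d(S,\hat S). \tag{1}$$
*Then $((R-\alpha)^+,R_c)$ is $(D+\alpha,0)$-achievable for every $\alpha>0$.*

The parameter $\alpha$ makes explicit the closure that is implicit in [1], whose proof uses strict rate inequalities and ends with distortion $D+\delta$. Example 1 shows that it is needed.

*Sketch of the proof:* With bold arguments, $P$ denotes the marginals and conditionals of the $n$-fold product. Put
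$$R^*=I(U;Y)-I(U;S_e),\qquad N=2^{\lceil n(R^*-\delta)\rceil},\qquad N_c=2^{\lceil nR_c\rceil},$$
where $\delta>0$ is small. We send one of $N$ messages. A shorter message is first padded with private fair bits.

*Codebook Generation:* Draw independent exponential variables $T(m,\gamma,\mathbf u)$ of mean one, for $m\le N$, $\gamma\le N_c$ and $\mathbf u\in\mathcal U^n$. Below, $T/0=\infty$, and ties for the minimum have probability zero.

*Encoding:* Given $k=(m,\gamma)$ and $\mathbf S_e=\mathbf s$, select
$$\mathbf U=\mathbf U_k(\mathbf s)=\arg\min_{\mathbf u}\frac{T(m,\gamma,\mathbf u)}{P(\mathbf u|\mathbf s)},$$
and draw $\mathbf X$ symbol by symbol from $P_{X|US_e}$.

*Decoding:* Given $\gamma$ and $\mathbf y$, output
$$\big(\hat M_\gamma(\mathbf y),\hat{\mathbf U}_\gamma(\mathbf y)\big)=\arg\min_{(m,\mathbf u)}\frac{T(m,\gamma,\mathbf u)}{P(\mathbf u|\mathbf y)} .$$

*State Estimation:* Draw a tentative estimate $\mathbf W$ symbol by symbol from $P_{\hat S|XS_eZ}$. Let $Q$ be its law for the given codebook. Keep $\mathbf W$ with probability $\min\{1,P_S^n(\mathbf W)/Q(\mathbf W)\}$. Otherwise, output a sample from the distribution proportional to $(P_S^n-Q)^+$. The result $\hat{\mathbf S}$ satisfies
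$$P_{\hat{\mathbf S}}=\min\{P_S^n,Q\}+(P_S^n-Q)^+=P_S^n,\qquad \Pr\{\hat{\mathbf S}\ne\mathbf W\}\le\|P_S^n-Q\|. \tag{2}$$

Averaged over the codebook, the system up to $\mathbf W$ is exactly i.i.d., which settles the distortion of $\mathbf W$. Appendix A gives the complete proof, showing that the decoding error and $\|P_S^n-Q\|$ vanish.

### A. No Common Randomness

Theorem 1 has no slack in $R_c$. Thus no common randomness at all is needed when $I(U;\hat S)\le I(U;Y)$, even in the case of equality. This gives [1, Corollary 1] in the sense of Theorem 1.

### B. Boundary Points

The following example is not used in the proofs.

**Example 1.** Let $S$ be a fair bit, $S_e$ constant, $X$ binary and $d$ the Hamming distortion. Let $Y=Z$ equal $S$ or $X$, each with probability $1/2$. Then $X\to Y$ is a binary symmetric channel with crossover probability $1/4$; call its capacity $C$. With $U=X$ uniform and $\hat S=Z$, (1) holds for $R\le C$, $R_c=0$ and $D=1/4$.

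The error probability on this channel cannot vanish at rate exactly $C$ [15], so the loss in rate is necessary.

Now suppose that a code with $R>0$ and $R_c=0$ has distortion at most $1/4$. Given the estimator's observations, $S_i=Z_i$ has probability at least $2/3$. Since $\mathbf Z$ itself has distortion $1/4$, we must have $\hat{\mathbf S}=\mathbf Z$ almost surely. Exact preservation makes $\mathbf Y$ uniform. The channel matrix is invertible, so $\mathbf X$ is uniform too. The maximal correlation of i.i.d. pairs equals that of one pair [14], which here is $1/2$. Hence the first message bit and its estimate, written as signs, have expected product at most $1/2$. The error probability is therefore at least $1/4$, so the loss in distortion is necessary as well.

## III. Secure ISAC

An eavesdropper now tries to reproduce $\hat{\mathbf S}$ with the help of a henchman. Both know the code.

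**Definition 3.** The henchman sees all variables of the system and sends $M_E\in[1:2^{nR_E}]$. The eavesdropper outputs $\mathbf V=g_E(\mathbf Y,M_E)\in\mathcal S^n$. A pair is $(D,D_E,0)$-achievable if the codes in Definition 2 can be chosen so that $\mathbb E\,d(\hat{\mathbf S},\mathbf V)\ge D_E$ for every henchman and every $g_E$.

A randomized eavesdropper is covered by conditioning on its randomness. Define
$$D(r,P_{\hat SY})=\min_{I(\hat S;V|Y)\le r}\mathbb E\,d(\hat S,V),\qquad D(r,P_{U\hat SY})=\min_{I(\hat S;V|U,Y)\le r}\mathbb E\,d(\hat S,V).$$
The minima are over test channels with output $V\in\mathcal S$, and equal $\infty$ for $r<0$.

**Theorem 2 (Inner bound [1, Theorem 3]).** *Under the hypotheses of Theorem 1, let $R_E\ge0$ and*
$$D_E\le\min\{D(R_E,P_{\hat SY}),\ D(R_E-R_c,P_{U\hat SY})\}. \tag{3}$$
*Then $((R-\alpha)^+,R_c)$ is $(D+\alpha,D_E-\alpha,0)$-achievable for every $\alpha>0$.*

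*Sketch of the proof:* We keep the same code. For fixed $\mathbf y$, the decoder outputs $\hat{\mathbf U}_\gamma(\mathbf y)$, $\gamma\le N_c$, are exactly i.i.d. with law $P(\cdot|\mathbf y)$. The eavesdropper thus faces an ordinary random codebook of rate $R_c$, to which a Chernoff bound applies. Appendix B gives the complete proof.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $T_a$, for $a$ in a finite set, be independent exponential variables of mean one. For a distribution $p$ on this set, let $A_p=\arg\min_a T_a/p(a)$. Then $A_p$ has law $p$. For distributions $p,q$ and $a\ne b$,*
$$\Pr\{A_p=a,\ A_q=b\}\le p(a)\,q(b)\min\Big\{2,\frac{p(a)}{q(a)}\Big\}, \tag{4}$$
*where the minimum is read as $2$ if $q(a)=0$.*

*Proof.* We may assume $p(a)>0$. Conditioning on $\sigma=T_a/p(a)$ gives
$$\Pr\{A_p=a\}=\int_0^\infty p(a)e^{-\sigma p(a)}\prod_{c\ne a}e^{-\sigma p(c)}\,d\sigma=p(a).$$

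For (4), assume also $q(b)>0$ and put $\tau=T_b/q(b)$. The event says that $T_c\ge\max\{\sigma p(c),\tau q(c)\}$ for all $c$. For $c=a,b$, this confines $(\sigma,\tau)$ to
$$\Omega=\{\sigma,\tau>0:\ \sigma p(a)\ge\tau q(a),\ \tau q(b)\ge\sigma p(b)\}.$$
The density of $(\sigma,\tau)$ is $p(a)q(b)e^{-\sigma p(a)-\tau q(b)}$, so the probability equals
$$p(a)q(b)\iint_\Omega e^{-\sum_c\max\{\sigma p(c),\,\tau q(c)\}}\,d\sigma\,d\tau\ \le\ p(a)q(b)\iint_\Omega e^{-\max\{\sigma,\tau\}}\,d\sigma\,d\tau .$$
Over the whole quadrant, the last integral is $2$. Since $\tau\le\sigma p(a)/q(a)$ on $\Omega$, it is also at most $\frac{p(a)}{q(a)}\int_0^\infty\sigma e^{-\sigma}d\sigma=\frac{p(a)}{q(a)}$. ∎

*Parameters.* If $R^*=0$, then $R=0$. Drawing $\mathbf U$, $\mathbf X$ and $\hat{\mathbf S}$ symbol by symbol according to $P$ proves the theorem.

Assume $R^*>0$, so that $I(U;Y)>0$. Replace $P_{\hat S|XS_eZ}$ by $(1-\theta)P_{\hat S|XS_eZ}+\theta P_S$ for a small $\theta>0$. The new $P$ lies in $\mathcal P$, has the same $R^*$, and has $\mathbb E\,d(S,\hat S)<D+\alpha/2$. By convexity of mutual information in the channel,
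$$I(U;\hat S)\le(1-\theta)\big(I(U;Y)+R_c\big)<I(U;Y)+R_c .$$
Hence for every small enough $\delta\in(0,\min\{\alpha,R^*\})$ there is $\lambda>0$ with
$$I(U;\hat S)-I(U;S_e)<\lambda<R^*-\delta+R_c. \tag{5}$$

Below, $\mathbf s$ and $\mathbf s'$ are values of $\mathbf S_e$, and sums run over tuples of positive $P$-probability. Until the codebook is fixed, probabilities include its randomness.

By Lemma 1, $(\mathbf S_e,\mathbf S,\mathbf U,\mathbf X,\mathbf Y,\mathbf Z,\mathbf W)$ is i.i.d. with law $P$, with $W$ in the place of $\hat S$. The law of large numbers gives $\Pr\{d(\mathbf S,\mathbf W)>D+\alpha/2\}\to0$ and, in probability,
$$\frac1n\log\frac{P(\mathbf U|\mathbf Y)}{P(\mathbf U|\mathbf S_e)}\to R^*,\qquad \frac1n\log\frac{P(\mathbf U|\mathbf W)}{P(\mathbf U|\mathbf S_e)}\to I(U;\hat S)-I(U;S_e). \tag{6}$$

*Decoding error.* Fix $m,\gamma,\mathbf s,\mathbf y$. On the variables $T(\cdot,\gamma,\cdot)$, the encoder selects $A_p$ and the decoder selects $A_q$, where
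$$p(m',\mathbf u)=\mathbb 1\{m'=m\}P(\mathbf u|\mathbf s),\qquad q(m',\mathbf u)=P(\mathbf u|\mathbf y)/N .$$
For $a=(m,\mathbf u)$, summing (4) over $b\ne a$ and using $A_p\sim p$ gives
$$\Pr\{A_p=a,\ A_q\ne a\}\le p(a)\min\{1,p(a)/q(a)\}.$$
Multiply by $P(\mathbf s)P(\mathbf y|\mathbf u,\mathbf s)$, sum over $\mathbf s,\mathbf u,\mathbf y$, and average over $m,\gamma$. By (6),
$$\Pr\{(\hat M,\hat{\mathbf U})\ne(M,\mathbf U)\}\le\mathbb E\min\Big\{1,\ N\frac{P(\mathbf U|\mathbf S_e)}{P(\mathbf U|\mathbf Y)}\Big\}\to0. \tag{7}$$

*Distribution of the estimate.* Put $L=2^{n\lambda}$ and
$$\xi_k(\mathbf s,\mathbf u)=\frac{\mathbb 1\{\mathbf U_k(\mathbf s)=\mathbf u\}}{P(\mathbf u|\mathbf s)},$$
which has mean one. For each $\mathbf w$ with $P(\mathbf w)>0$,
$$Q(\mathbf w)=\frac1{NN_c}\sum_k\sum_{\mathbf s,\mathbf u}P(\mathbf s,\mathbf u,\mathbf w)\,\xi_k(\mathbf s,\mathbf u).$$
Let $F_k(\mathbf w)$ be the inner sum restricted to the pairs with $P(\mathbf u|\mathbf w)\le L\,P(\mathbf u|\mathbf s)$. For two such pairs,
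$$\mathbb E\big[\xi_k(\mathbf s,\mathbf u)\,\xi_k(\mathbf s',\mathbf u')\big]\le\begin{cases}2,&\mathbf u\ne\mathbf u',\\ L/P(\mathbf u|\mathbf w),&\mathbf u=\mathbf u'.\end{cases}$$
The first case is (4). The second holds because $\xi_k(\mathbf s',\mathbf u)\le L/P(\mathbf u|\mathbf w)$. Therefore
$$\mathbb E\big[F_k(\mathbf w)^2\big]\le2P(\mathbf w)^2+L\sum_{\mathbf u}\frac{P(\mathbf u,\mathbf w)^2}{P(\mathbf u|\mathbf w)}=(L+2)P(\mathbf w)^2 .$$

The $F_k(\mathbf w)$ are independent over $k$, so their average $F(\mathbf w)$ has standard deviation at most $P(\mathbf w)\sqrt{(L+2)/(NN_c)}$. Also $F(\mathbf w)\le Q(\mathbf w)$ and $\mathbb EF(\mathbf w)\le P(\mathbf w)=P_S^n(\mathbf w)$. It follows that
$$\begin{aligned}\mathbb E\|P_S^n-Q\|&\le\sum_{\mathbf w}\big(P(\mathbf w)-\mathbb EF(\mathbf w)\big)+\sum_{\mathbf w}\mathbb E\big|F(\mathbf w)-\mathbb EF(\mathbf w)\big|\\&\le\Pr\big\{P(\mathbf U|\mathbf W)>L\,P(\mathbf U|\mathbf S_e)\big\}+\sqrt{\frac{L+2}{NN_c}} .\end{aligned}$$
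Both terms tend to zero by (5) and (6).

*Choice of the codebook.* The decoding error, $\|P_S^n-Q\|$ and $\Pr\{d(\mathbf S,\mathbf W)>D+\alpha/2\}$ are nonnegative functions of the codebook with vanishing means. By Markov's inequality, all three are $o(1)$ on a set of codebooks of probability $1-o(1)$. Fix such a codebook. By (2), $\hat{\mathbf S}$ has law $P_S^n$ and
$$\mathbb E\,d(\mathbf S,\hat{\mathbf S})\le D+\alpha/2+o(1)\,d_{\max}\le D+\alpha$$
for large $n$. ∎

## Appendix B. Proof of Theorem 2

We may assume $D_E>\alpha$. Let $P^\circ$ be the law of $(U,Y,\hat S)$ in the statement.

*A margin.* There is $\eta>0$ such that every law $\pi$ of $(U,Y,W,V)$ with $\|\pi_{UYW}-P^\circ\|<\eta$ and $\mathbb E_\pi d(W,V)\le D_E-\alpha/2$ satisfies
$$I_\pi(W;V|Y)\ge R_E+\eta,\qquad I_\pi(W;V|U,Y)\ge R_E-R_c+\eta. \tag{8}$$
Otherwise, a limit point of counterexamples as $\eta\to0$ would have marginal $P^\circ$ and distortion below $D_E$. It would also have $I(W;V|Y)\le R_E$ or $I(W;V|U,Y)\le R_E-R_c$, contradicting (3).

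Call $(\mathbf u,\mathbf y,\mathbf w)$ typical if its type is at distance less than $\eta$ from $P^\circ$. Use the code of Appendix A with $\theta<\eta$ and $\delta<\eta/2$. Averaged over the codebook, $(\mathbf U,\mathbf Y,\mathbf W)$ is then typical with probability tending to one.

*One guess.* Let $\beta(\mathbf u,\mathbf y,\mathbf v)$ be the sum of $P(\mathbf w|\mathbf u,\mathbf y)$ over those $\mathbf w$ for which $(\mathbf u,\mathbf y,\mathbf w)$ is typical and $d(\mathbf w,\mathbf v)\le D_E-\alpha/2$.

We use the elementary bounds on types [16, Ch. 2]. The number $J$ of joint types is polynomial in $n$. At most $2^{nH_\pi(W|U,Y,V)}$ sequences $\mathbf w$ have joint type $\pi$ with a given $(\mathbf u,\mathbf y,\mathbf v)$, and each has $P(\mathbf w|\mathbf u,\mathbf y)\le2^{-nH_\pi(W|U,Y)}$. The same holds with $\mathbf u$ and $U$ deleted. Hence (8) gives
$$\beta(\mathbf u,\mathbf y,\mathbf v)\le B:=J2^{-n(R_E-R_c+\eta)},\qquad\sum_{\mathbf u}P(\mathbf u|\mathbf y)\,\beta(\mathbf u,\mathbf y,\mathbf v)\le J2^{-n(R_E+\eta)}. \tag{9}$$

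Given $\mathbf Y$, the eavesdropper's output lies in a list of at most $2^{nR_E+1}$ sequences, whatever the henchman does. It suffices to prove that, uniformly over these lists,
$$\Pr\{d(\mathbf W,\mathbf V)\le D_E-\alpha/2\}\to0. \tag{10}$$
Indeed, (2) and (10) give $\mathbb E\,d(\hat{\mathbf S},\mathbf V)\ge(D_E-\alpha/2)(1-o(1))$.

If $R^*=0$, the system is i.i.d. with $\mathbf W=\hat{\mathbf S}$, and (10) follows from the second bound in (9) and a union bound over the list. Assume $R^*>0$.

*All guesses at once.* Fix $\mathbf y$ and $\mathbf v$. By Lemma 1, each $\hat{\mathbf U}_\gamma(\mathbf y)$ has law $P(\cdot|\mathbf y)$, and different $\gamma$ use disjoint sets of variables $T$. So the variables
$$\zeta_\gamma=\beta(\hat{\mathbf U}_\gamma(\mathbf y),\mathbf y,\mathbf v)/B$$
are independent. By (9), they lie in $[0,1]$ and have mean at most $2/N_c$. Since $2^x\le1+x$ on $[0,1]$, we get $\mathbb E\,2^{\sum_\gamma\zeta_\gamma}\le e^2$. Thus $\sum_\gamma\zeta_\gamma>n^2$ has probability at most $e^22^{-n^2}$. There are only exponentially many pairs $(\mathbf y,\mathbf v)$, so with probability $1-o(1)$ the codebook satisfies
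$$\frac1{N_c}\sum_\gamma\beta(\hat{\mathbf U}_\gamma(\mathbf y),\mathbf y,\mathbf v)\le n^2J2^{-n(R_E+\eta)}\qquad\text{for all }\mathbf y,\mathbf v. \tag{11}$$

*The eavesdropper's list.* Let $\mathcal E$ be the event that the decoder outputs $(M,\mathbf U)$, that $(\mathbf U,\mathbf Y,\mathbf W)$ is typical, and that
$$\frac1N\le2^{2n\delta}\,\frac{P(\mathbf U|\mathbf S_e)}{P(\mathbf U|\mathbf Y)}. \tag{12}$$
By (6) and (7), its probability averaged over the codebook tends to one. We can therefore fix a codebook as in Appendix A that also satisfies (11) and $\Pr(\mathcal E)=1-o(1)$.

On $\mathcal E$, the values $\Gamma=\gamma$ and $\mathbf Y=\mathbf y$ determine the message and the codeword $\mathbf u=\hat{\mathbf U}_\gamma(\mathbf y)$. Summing over the $\mathbf s$ allowed by (12),
$$\Pr\{\Gamma=\gamma,\mathbf Y=\mathbf y,\mathbf W=\mathbf w,\mathcal E\}\le\sum_{\mathbf s}\frac{P(\mathbf s)P(\mathbf y,\mathbf w|\mathbf u,\mathbf s)}{NN_c}\le\frac{2^{2n\delta}}{N_c}\,P(\mathbf y)\,P(\mathbf w|\mathbf u,\mathbf y).$$
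A union bound over the list, followed by (11), gives
$$\begin{aligned}\Pr\{d(\mathbf W,\mathbf V)\le D_E-\alpha/2,\ \mathcal E\}&\le2^{2n\delta}\sum_{\mathbf y}P(\mathbf y)\sum_{m_E}\frac1{N_c}\sum_\gamma\beta\big(\hat{\mathbf U}_\gamma(\mathbf y),\mathbf y,g_E(\mathbf y,m_E)\big)\\&\le2n^2J\,2^{-n(\eta-2\delta)}\to0 .\end{aligned}$$
This proves (10) and the theorem. ∎
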